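# The central trajectory for complex values of the barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and convex quadratic programs with $m$ inequalities, the central trajectory is holomorphic in the sector $|\arg t|<\arccos(1-2/m)$, and this angle cannot be increased. The same holds for linear objectives and hyperbolic barriers of degree $m$, which include semidefinite programming. For LP and QP we also find the exact domain when each inequality has its own complex weight. For any analytic, logarithmically homogeneous barrier, the angle of injective continuation is, up to absolute constants, the reciprocal of Smale's $\sup\beta\cdot\sup\gamma$ in the Hessian norm. Finally, there are cones of dimension $n$ with bounded self-concordance parameter on which every such barrier has angle at most $n^{-1/2}(\ln n)^{O(1)}$. This is the worst possible up to the logarithms.

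*Key words:* Central trajectory, analytic continuation, Newton's method, self-concordance.

## 1. Introduction

The theorem of Smale [15] on which Renegar and Shub [14] base their analysis is valid over the complex numbers. Their estimates let the barrier parameter $t$ be multiplied by $1-1/(41\sqrt m)$, so they also let it be rotated through a small multiple of $1/\sqrt m$. We ask for the true angle. How far from the positive axis is the first singularity of the central trajectory, and which property of the barrier determines this?

Consider the problem $\min \frac12x^TQx+c^Tx$ subject to $s(x):=Ax-b\ge0$. Here $A$ is a real $m\times n$ matrix of rank $n$, and $Q$ is symmetric positive semi-definite. We assume that $Qx^0+c=A^Tz^0$ for some $x^0,z^0$ with $s(x^0)>0$ and $z^0>0$. This holds whenever $\{x;\ Ax>b\}$ is non-empty and bounded. The weighted centers are defined by

$$Qx+c=A^Tz,\qquad z_i\,s_i(x)=v_i^2\quad(i=1,\dots,m).\tag{1}$$

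The central trajectory is the case $v=\sqrt t\,e$, where $e$ is the vector of ones. Define the convex set

$$\Omega:=\Big\{v\in\mathbb C^m;\ \operatorname{Re}v_j>\Big(\sum_{i\ne j}(\operatorname{Im}v_i)^2\Big)^{1/2}\ \text{for all } j\Big\}.$$

**Theorem 1.** *(a) For each $v\in\Omega$, system (1) has exactly one solution with $\operatorname{Re}(s_i/v_i)>0$ for all $i$, and this solution is holomorphic in $v$.*

*(b) Let $m\ge2$, and let $\Omega'$ be a connected open set properly containing $\Omega$. There is an LP with one variable and $m$ inequalities whose solution $x(v)$ has no holomorphic extension to $\Omega'$.*

For real $u$, the point $e+\mathrm iu$ lies in $\Omega$ exactly when $\|u\|_2^2-\min_i u_i^2<1$. Thus the Euclidean norm used in [14] is already present in the location of the singularities.

The point $\sqrt t\,e$ lies in $\Omega$ exactly when $|\arg t|<\theta_m$, where

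$$\theta_m:=2\arcsin(1/\sqrt m)=\arccos(1-2/m).$$

Minimizing $x$ subject to $x\ge0$ and $m-1\ge1$ copies of $x\ge-1$ gives

$$x(t)=\tfrac12\Big(mt-1+\sqrt{m^2t^2-2(m-2)t+1}\Big),\tag{2}$$

which branches at $t=e^{\pm\mathrm i\theta_m}/m$. So the angle is exact. It follows that for $m\ge3$ the Taylor series of the trajectory at $t_0>0$ always has radius at least $t_0\sin\theta_m=2t_0\sqrt{m-1}/m$. Equality holds in (2) at $t_0=1/(m-2)$.

To treat other barriers we need some definitions. A *barrier* on an open convex set is a real-analytic function $F$ that has positive definite Hessian and tends to $+\infty$ at the boundary. *Cones* are open and convex, and their closures contain no line. A barrier on a cone $K$ is *homogeneous* if $F(\lambda x)=F(x)-\nu\ln\lambda$ for some $\nu>0$. A *trajectory* of $F$ is the curve of minimizers of $c^Tx+tF(x)$, $t>0$, over an affine section of $K$, when these minimizers exist. Put

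$$\theta(F):=\sup\{\theta\le\pi;\ \text{every non-constant trajectory extends holomorphically and injectively to } |\arg t|<\theta\}.$$

**Theorem 2.** *Let $p$ be a hyperbolic polynomial of degree $m\ge2$ with hyperbolicity cone $K$. Then $\theta(-\ln p)\ge\theta_m$. Equality holds if $\nabla p\neq0$ at some point of $\partial K$. In particular, it holds for the determinant on positive definite $m\times m$ matrices.*

Let $\|u\|_x:=D^2F(x)[u,u]^{1/2}$, and use the same symbol for the induced norms of multilinear forms. For $f=\nabla F$, the quantities of [14] are

$$\beta(x)=\|DF(x)\|_x,\qquad \gamma(x)=\sup_{k\ge2}\Big\|\frac1{k!}D^{k+1}F(x)\Big\|_x^{1/(k-1)}.$$

Define $\alpha(F):=\sup\beta\cdot\sup\gamma$, which is unchanged when $F$ is scaled. The uniform relative step in $t$ supplied by the argument of [14] is of order $1/\alpha(F)$.

**Theorem 3.** *There is an absolute constant $C$ such that every homogeneous barrier satisfies*

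$$\frac1{40\,\alpha(F)}\le\theta(F)\le\frac C{\alpha(F)}.$$

The lower bound is essentially the argument of [14] over $\mathbb C$. The upper bound is a converse: continuation of the trajectories forces Smale's estimates.

When $\alpha(F)$ is finite, scaling $F$ so that $\sup\gamma=1$ gives a self-concordant barrier with parameter $\alpha(F)^2$. That parameter is at least $m$ on the orthant $\mathbb R^m_+$ and on the positive definite $m\times m$ matrices [13, Proposition 2.3.6]. So no homogeneous barrier on these cones improves $\theta_m$ by more than a constant factor.

A note at the end of [14] points to the theory of self-concordance. One may therefore ask whether a good self-concordant barrier can always be replaced by one with small $\alpha$. It cannot, even if any fixed number of derivatives is controlled.

**Theorem 4.** *For every $r\ge3$ and all sufficiently large $n$, there is a bounded open convex set $E\subset\mathbb R^{n+1}$ with the following properties.*

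*(a) $E$ has a barrier $F_0$ with $\beta\le\sqrt2$ and $\|D^kF_0(x)\|_x\le C_r$ for $3\le k\le r$, where $C_r$ depends only on $r$.*

*(b) Every barrier $G$ on $E$ has $\alpha(G)\ge\sqrt n/(\ln n)^{2r+9}$.*

*Consequently, the cone over $E$ has a homogeneous self-concordant barrier with parameter bounded independently of $n$, while every homogeneous barrier $F$ on it has $\theta(F)\le C(\ln n)^{2r+9}/\sqrt n$.*

This is sharp up to the logarithms, since the universal barrier of any cone in $\mathbb R^n$ has $\alpha=O(\sqrt n)$.

Theorems 1–4 are proved in Sections 2–5, in that order. Two lemmas for Section 5 are deferred to the appendices.

Earlier work on analyticity of the trajectory has mainly concerned the endpoint $t=0$; see Halická [5] and Basu and Mohammad-Nezhad [1]. Power series predictors were analyzed by Monteiro, Adler and Resende [11]. The square-root coordinates $v$ are those of Jansen et al. [8].

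The complex central curve was studied by De Loera, Sturmfels and Vinzant [2], and the discriminant in the weights by Kayser, Kretschmer and Telen [9]. Varchenko [16] showed that for positive weights the critical points attached to a real arrangement are real and non-degenerate. Inequality (4) below can be read as a quantitative form of that fact. We know of no earlier determination of the sector or of $\Omega$.

The lower bounds on barrier parameters in [13] and in Hildebrand [7] apply to all self-concordant barriers, so they cannot give Theorem 4. Its closest antecedents are the examples of Nemirovski and Semenov [12] and Wells [18], in which functions on Hilbert space cannot be approximated by smoother ones. Our proof uses classical Riesz products.

Throughout, $\mathrm i=\sqrt{-1}$, and $^T$ does not conjugate. We use Banach's theorem that a symmetric multilinear form on a real Euclidean space attains its norm on the diagonal. Basic facts about self-concordant and homogeneous barriers are taken from [13, Chapter 2], and those about hyperbolic polynomials from [4].

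## 2. The LP and QP trajectories

Here we prove Theorem 1, beginning with an elementary fact. If $|\psi_i|<\pi/2$ and $\sum\sin^2\psi_i\le\kappa<1$, then

$$0,\psi_1,\dots,\psi_m\ \text{ lie in an interval of length at most }\arccos(1-\kappa)<\pi/2.\tag{3}$$

This follows from $\cos(a+a')\cos(a-a')=1-\sin^2a-\sin^2a'$, applied to the absolute values of two members of the list.

A vector $v$ with positive real part lies in $\Omega$ exactly when

$$\kappa(v):=\|\operatorname{Im}v\|_2^2/\min_i|v_i|^2<1.$$

Call a solution of (1) *principal* if $\operatorname{Re}(s_i/v_i)>0$ for all $i$. For such a solution let $\chi_i:=\arg v_i$ and $\psi_i:=\arg(s_i/v_i)$. Then $s_i$ and $z_i$ have arguments $\chi_i+\psi_i$ and $\chi_i-\psi_i$, and hence

$$\operatorname{Im}s_i\operatorname{Im}z_i=|v_i|^2(\sin^2\chi_i-\sin^2\psi_i).$$

Since the data are real, $(\operatorname{Im}s)^T\operatorname{Im}z=(\operatorname{Im}x)^TQ\operatorname{Im}x\ge0$. Therefore

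$$\sum|v_i|^2\sin^2\psi_i\le\|\operatorname{Im}v\|_2^2,\quad\text{with equality if }Q=0.\tag{4}$$

For $v\in\Omega$, it follows that (3) applies with $\kappa=\kappa(v)$, both to $\psi$ and to $\chi$.

We claim that principal solutions over $\Omega$ are unique and non-degenerate. Let $x,x'$ be two of them, possibly equal, and let $D$ be diagonal with entries $D_i=v_i^2/(s_is_i')$. By (3), the arguments $-\psi_i-\psi_i'$ of these entries lie, together with $0$, in an interval of length less than $\pi$. So for $\xi\ne0$,

$$\xi^*(Q+A^TDA)\xi=\xi^*Q\xi+\sum D_i|(A\xi)_i|^2\neq0.$$

Subtracting the two systems gives $(Q+A^TDA)(x-x')=0$, whence $x=x'$. For $x=x'$ the matrix is the Jacobian of $x\mapsto Qx+c-A^T(v_i^2/s_i(x))_i$. This proves the claim.

By the implicit function theorem, the set of $v\in\Omega$ having a principal solution is open, and the solution is holomorphic there. The set contains the vector with entries $(s_i(x^0)z_i^0)^{1/2}$. To finish (a) we show that it is closed in $\Omega$.

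Let $v^{(k)}\to v\in\Omega$, with principal solutions $x^{(k)},z^{(k)}$. We pass to subsequences freely. By (3), the entries of $s^{(k)}$ lie in a sector whose opening is bounded away from $\pi$, and so do those of $z^{(k)}$. Thus no non-zero limit of positive multiples of these vectors is orthogonal to a positive vector.

Suppose that $\|x^{(k)}\|_2\to\infty$ and $x^{(k)}/\|x^{(k)}\|_2\to\hat x$, and put $\hat s:=A\hat x\ne0$. Then $z_i^{(k)}\to0$ wherever $\hat s_i\ne0$, so

$$\hat x^*Q(x^{(k)}-x^0)=\hat s^*(z^{(k)}-z^0)\to-\hat s^*z^0.$$

Dividing by $\|x^{(k)}\|_2$ gives $Q\hat x=0$. But then $\hat s^*z^0=0$, which is impossible. Hence $x^{(k)}$ is bounded.

Suppose next that $\|z^{(k)}\|_2\to\infty$, with normalized limit $\hat z$. Then $A^T\hat z=0$, and $s_i^{(k)}\to0$ wherever $\hat z_i\ne0$. Thus $\hat z^Ts(x^0)=\hat z^Ts^{(k)}\to0$, which is again impossible. So a subsequence converges to a solution for $v$, and this solution is principal by (3). Part (a) follows.

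For (b), note that $\Omega'$ contains a boundary point $v$ of $\Omega$. After perturbing $v$ and renumbering, we may assume that every $\operatorname{Im}v_i$ is non-zero and that the inequality $j=1$ is the only tight one. Put $a_1:=\operatorname{Re}v_1$ and $a_i:=\operatorname{Im}v_i$ for $i>1$. Then

$$a_1^2=\sum_{i>1}a_i^2,\qquad \operatorname{Re}v_i>|\operatorname{Im}v_1|,\qquad \operatorname{Re}(v_i\bar v_1)>0\quad(i>1).$$

Consider the one-variable LP with

$$s_1(x)=a_1x-\operatorname{Im}v_1,\qquad s_i(x)=a_ix+\operatorname{Re}v_i\ \ (i>1),\qquad c=a_1\operatorname{Im}v_1+\sum_{i>1}a_i\operatorname{Re}v_i.$$

All slacks are positive just to the right of $\operatorname{Im}v_1/a_1$. If all the $a_i$ are positive, then $c>0$. So our standing assumption holds.

At $x=\mathrm i$ we have $s=(\mathrm iv_1,v_2,\dots,v_m)$, and (1) holds with $z=(-\mathrm iv_1,v_2,\dots,v_m)$. We check that this solution is a limit of principal ones. For small real $\varepsilon$, replace $z_2$ by $(1+\varepsilon)z_2$ and $z_1$ by $z_1-\varepsilon a_2z_2/a_1$. Then $x=\mathrm i$ solves (1) for a vector $v(\varepsilon)$ near $v$. We have $s_i/v_i(\varepsilon)>0$ for $i>1$, and

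$$\frac{s_1}{v_1(\varepsilon)}=\mathrm i-\frac{\varepsilon a_2v_2}{2a_1v_1}+O(\varepsilon^2).$$

For one sign of $\varepsilon$ this has positive real part. In that case (4) gives $\|\operatorname{Im}v(\varepsilon)\|_2^2=|v_1(\varepsilon)|^2\sin^2\psi_1<|v_1(\varepsilon)|^2$. Hence $v(\varepsilon)\in\Omega$ and $x(v(\varepsilon))=\mathrm i$.

A holomorphic extension would therefore have $x(v)=\mathrm i$. Differentiating $\sum a_iv_i^2/s_i(x)=c$ with respect to $v_1$ would then give

$$-2\mathrm ia_1=\Big(-a_1^2+\sum_{i>1}a_i^2\Big)\frac{\partial x}{\partial v_1}=0.$$

This contradiction completes the proof. $\square$

## 3. The SDP and hyperbolic trajectories

We turn to Theorem 2. Let $F=-\ln p$, and fix a non-constant trajectory on an affine space with direction space $W$. Let $\mathcal M$ be the set of pairs $(x,t)$ such that:

- $t=|t|e^{\mathrm i\theta}$ with $|\theta|<\theta_m$;
- $x$ lies in the complexified affine space;
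- $y:=e^{-\mathrm i\theta/2}x=\xi+\mathrm i\eta$ has real part $\xi\in K$;
- $z:=-t\nabla F(x)$ satisfies $z^Th=c^Th$ for all $h\in W$.

We claim that $\mathcal M$ is a covering space of the sector.

We use the theorem of Helton and Vinnikov [6], in the form given in [10]. For $\xi\in K$ and real $\eta,h$, there are real symmetric $m\times m$ matrices $B,H$ with

$$p(\zeta_0\xi+\zeta_1\eta+\zeta_2h)=p(\xi)\det(\zeta_0I+\zeta_1B+\zeta_2H).$$

We may take $B$ diagonal, with entries $\tan\psi_i$ that do not depend on $h$, where $|\psi_i|<\pi/2$. Also $H\ne0$ if $h\ne0$, and $H$ is positive definite if $h\in K$. With $y_i:=1+\mathrm i\tan\psi_i$ we get $p(y)\neq0$ and

$$-DF(y)[h]=\sum_i\frac{H_{ii}}{y_i},\qquad D^2F(y)[h,h]=\sum_{i,j}\frac{H_{ij}^2}{y_iy_j}.\tag{5}$$

Note also that $z=-|t|e^{\mathrm i\theta/2}\nabla F(y)$.

First take $h=\operatorname{Im}x\in W$, for which $H=\sin(\theta/2)I+\cos(\theta/2)B$. The number

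$$c^Th=z^Th=|t|\sum\sin(\tfrac12\theta+\psi_i)\,e^{\mathrm i(\theta/2-\psi_i)}$$

is real, so

$$\sum\sin^2\psi_i=m\sin^2(\theta/2)=:\kappa<1.$$

By (3) and (5), the real part of $e^{\mathrm i(\max\psi_i+\min\psi_i)}D^2F(y)$ is positive definite. Hence $D^2F(x)$ is non-degenerate on the complexification of $W$. The projection $(x,t)\mapsto t$ is thus locally biholomorphic on $\mathcal M$.

Next we show that the projection is proper. Let $x^0:=x(1)$ and $z^0:=-\nabla F(x^0)$, an interior point of the dual cone. From $(x-x^0)^T(z-z^0)=0$ we get $x^Tz^0+z^Tx^0=m(1+t)$. Multiply by $e^{-\mathrm i\theta/2}$, take real parts, and use (5) with $h=x^0$. This gives

$$\xi^Tz^0+|t|\sum H_{ii}\cos^2\psi_i=m(1+|t|)\cos(\theta/2).$$

All terms on the left are positive, and $\cos^2\psi_i\ge1-\kappa$. So $\xi^Tz^0$ and $\operatorname{tr}H$ are bounded while $t$ stays in a compact part of the sector. For some constant $M$ we therefore have

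$$\xi^Tz^0\le M,\qquad M\xi-x^0\in\bar K,\qquad M\xi\pm\eta\in\bar K.$$

These conditions confine $\xi$ to a compact subset of $K$ and bound $\eta$. The claim follows.

Since the sector is simply connected, the real trajectory extends to a holomorphic section. The extension is injective: for any $h\in W$ with $c^Th\ne0$, the equation $c^Th=-t\,DF(x)[h]$ determines $t$ from $x$.

For equality, let $\bar x\in\partial K$ have $\nabla p(\bar x)\ne0$, and let $d\in K$. Then $p(\bar x+\zeta d)=p(d)\,\zeta\prod_{i=2}^m(\zeta+\lambda_i)$ with all $\lambda_i>0$. On the line $\zeta\mapsto(\zeta+1)\bar x+\varepsilon\zeta d$, the polynomial $p$ is a multiple of

$$q_\varepsilon(\zeta)=\zeta\prod_{i=2}^m\Big(\zeta+\frac{\lambda_i}{\lambda_i+\varepsilon}\Big).$$

The trajectory for the objective $\zeta$ solves the monic equation $q_\varepsilon(\zeta)=tq_\varepsilon'(\zeta)$. Its continuations are therefore locally bounded, uniformly in $\varepsilon$. For $t>0$ it tends to (2) as $\varepsilon\downarrow0$. If $\theta(F)>\theta_m$, Montel's theorem would continue (2) across its branch points. $\square$

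## 4. General barriers

In this section we prove Theorem 3.

For the lower bound we may assume $\alpha:=\alpha(F)<\infty$. Scale $F$ so that $\sup\gamma=1$ and $\beta\le\alpha$. Then $F$ is self-concordant, and $\alpha\ge1$.

Fix a non-constant trajectory and a point $\xi=x(t_0)$ on it. Use the norm $\|\ \|_\xi$ and its Hermitian extension. Let $P$ be the orthogonal projection onto the direction space, and put $J:=P\,D^2F(\xi)^{-1}$. The equation for $u=x(t)-\xi$ is

$$u=\Big(\frac{t_0}t-1\Big)J\nabla F(\xi)-R(u),\qquad R(u):=\sum_{k\ge2}\frac1{k!}J\,D^k(\nabla F)(\xi)[u^k].$$

Complexification multiplies the norm of a $k$-linear map by at most $2^{k/2}$. So for $\|u\|_\xi\le\frac1{20}$,

$$\|DR(u)\|\le\sum_{k\ge2}k\,2^{k/2}20^{1-k}<\tfrac12.$$

If $|t_0/t-1|<1/(40\alpha)$, the right side of the equation is a contraction of this ball, and its fixed point is holomorphic in $t$.

In the variable $1/t$ these regions are discs centered on the real axis, so the extensions agree on overlaps. Together they cover $|\arg t|<1/(40\alpha)$.

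The continued value of $\nabla F$ at $x(t)$ is the sum of the Taylor series of $\nabla F$ about the real point $\operatorname{Re}x(t)$. It therefore depends only on $x(t)$, and injectivity follows as in Section 3.

For the upper bound, scale $F$ so that $\nu=1$. Then $\beta\equiv1$, $\|x\|_x=1$ and $DF(x)[u]=-\langle x,u\rangle_x$. Let $0<\theta<\min(\theta(F),\pi/2)$, and put $\rho:=\sin\theta$.

Fix $x\in K$ and $h$ with $\|h\|_x\le\frac12$. Define $d:=x+h$ and $\phi(y):=F(x+yd)$. Then

$$a:=-\phi'(0)\in[\tfrac12,\tfrac32],\qquad \phi''(0)\in[\tfrac14,\tfrac94].$$

Recall that $-\nabla F$ takes values in the dual cone. It follows that $-d\notin\bar K$, and that $\phi'(y)\ge-1/y$ for feasible $y>0$. Hence the objective $ay$ has a trajectory on this line. In the variable $\sigma=1/t$, it is given by $\phi'(y)=-a\sigma$.

By hypothesis $y(\sigma)$ is univalent on $|\sigma-1|<\rho$, with $y(1)=0$ and $|y'(1)|\ge\frac29$. By Koebe's one-quarter theorem, its image contains the disc $|y|<\rho/18$. So $\phi'=-a\sigma(y)$ extends to this disc, and satisfies $|\phi'+a|\le\frac32\rho$ there. Cauchy's estimate gives $|\phi'|\le3$ and $|\phi''|\le54$ for $|y|\le\rho/36$.

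Homogeneity gives

$$F(x+sh)=\phi\Big(\frac s{1-s}\Big)-\ln(1-s).$$

The second derivative of this function is therefore holomorphic and bounded by $70$ for $|s|\le\rho/40$. Using Cauchy's estimate once more,

$$\frac1{k!}\|D^{k+1}F(x)\|_x\le\frac{70\cdot2^{k+1}}{k}\Big(\frac{40}\rho\Big)^{k-1}\le140\Big(\frac{80}\rho\Big)^{k-1}\qquad(k\ge2).$$

Thus $\alpha(F)\le11200/\sin\theta$, and the theorem follows. $\square$

We also record the standard estimate for the universal barrier $F(x)=\ln\int_{K^*}e^{-x^Ty}\,dy$ of a cone in $\mathbb R^n$ [3, 13]. Here $\beta=\sqrt n$. For $\|h\|_x=1$, the function $F(x+sh)-F(x)-sDF(x)[h]$ equals $\ln\mathbf Ee^{sX}$, where $X$ is log-concave with mean $0$ and variance $1$. Such variables have uniformly exponential tails, so $|\mathbf Ee^{sX}-1|\le\frac12$ on a disc of absolute radius. Cauchy's estimate gives $\gamma=O(1)$.

## 5. A perturbed paraboloid

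It remains to prove Theorem 4. In this section and the appendices, $n$ is large, $|\cdot|$ is the Euclidean norm, and constants $C$ may depend on $r$. Put

$$\ell:=\ln n,\quad N:=n^{r+4},\quad \omega:=\ell^4\sqrt n,\quad \varepsilon_0:=\ell^{-11}\sqrt{n/N},\quad \rho:=1/(\ell\sqrt n).$$

Given $u_1,\dots,u_N\in\{\pm n^{-1/2}\}^n$ and phases $\varphi_j$, let $\vartheta_j(x):=\omega u_j^Tx+\varphi_j$. For $0\le\varepsilon\le\varepsilon_0$ define

$$h(x):=\frac{\ell^{-4r-4}}{\sqrt{nN}}\sum_j\cos\vartheta_j(x),\qquad w_\varepsilon(x):=e^{-n|x|^2/2}\prod_j\big(1+\varepsilon\cos\vartheta_j(x)\big).$$

Let $w^j_\varepsilon$ be $w_\varepsilon$ with the $j$th factor removed, so that $\frac12w_\varepsilon\le w_\varepsilon^j\le2w_\varepsilon$. Let $Z_\varepsilon:=\int w_\varepsilon$, and let $\mu_\varepsilon$ be the probability measure with density $w_\varepsilon/Z_\varepsilon$.

The plan is to show that $\mu_0$ and $\mu_{\varepsilon_0}$ give different averages to $h$, but nearly the same average to any approximation of $h$ produced by a barrier with small $\alpha$. The next two lemmas are proved in Appendices A and B.

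**Lemma 5.** *The $u_j$ and $\varphi_j$ can be chosen so that, for all real $x$, all $j$ and all $\varepsilon\in[0,\varepsilon_0]$:*

*(i) $|D^kh(x)|\le1$ for $0\le k\le r$;*

*(ii) $|\nabla\ln w_\varepsilon(x)+nx|\le n/10$;*

*(iii) $s\mapsto\ln w_\varepsilon^j(x+su_j)$ is holomorphic for $|s|\le n^{-1/2}$, with second derivative of modulus at most $2n$;*

*(iv) $\sum_{i\in S}u_iu_i^T$ has norm at most $C\ell$ for every set $S$ of $n$ indices.*

Fix such a choice. By (ii) and integration in polar coordinates, $\mu_\varepsilon\{|x|>2\}\le e^{-n/C}$.

**Lemma 6.** *Let $\Phi:\mathbb R^n\to[-2,2]$ be measurable. Suppose that, for $x$ outside a measurable set $\mathcal B$, the function $s\mapsto\Phi(x+su_j)$ on $[-\rho,\rho]$ extends holomorphically to $|s|\le\rho$ with modulus at most $C$. Then for $q=1,2$,*

$$\frac1{Z_\varepsilon}\Big|\int\Phi\,e^{\mathrm iq\vartheta_j}w_\varepsilon^j\Big|\le C\big(2^{-\ell^2}+\mu_\varepsilon(\mathcal B)^{3/4}\big).$$

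Define

$$\phi(x):=|x|^2+h(x),\qquad E:=\{(x,y);\ \phi(x)<y<25\}.$$

By (i) we have $I\preceq D^2\phi\preceq3I$, so $E$ is convex. Its diameter is at most $30$.

For part (a), let $\Delta:=y-\phi(x)\in(0,26)$ and $F_0:=-\ln\Delta-\ln(25-y)$. Each summand has squared derivative bounded by its second derivative, so $\beta^2\le2$. If $u=(u_x,u_y)$ has local norm $1$, then $|D\Delta[u]|\le\Delta$ and $|u_x|^2\le\Delta$. Hence

$$|D^k\Delta[u^k]|\le3\Delta^{k/2}\le C\Delta\qquad(2\le k\le r),$$

and the chain rule gives (a).

For part (b), suppose that some barrier $G$ violates the bound. After scaling, $\gamma\le1$ and $\beta^2\le\nu:=n\ell^{-4r-17}$. So $G$ is a $\nu$-self-concordant barrier. In particular, its open unit Dikin ellipsoids lie in $E$, and

$$DG(z)[z'-z]\le\nu\qquad(z,z'\in E).\tag{6}$$

Let $\lambda:=n/\ell$. For $|x|<4$, let $g(x):=\min_y[G(x,y)+\lambda y]$, and let $Y(x)$ be the minimizer. Letting $z'$ tend to $(x,\phi(x))$ in (6) gives

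$$0<Y(x)-\phi(x)\le\nu/\lambda=\ell^{-4r-16}.\tag{7}$$

Put $\Phi:=Y-|x|^2$ for $|x|\le3$ and $\Phi:=0$ elsewhere. Define

$$\mathcal B_j:=\{|x|>2\}\cup\{|x|\le2;\ D^2g(x)[u_j,u_j]>n\ell^2/100\}.$$

We claim first that $\Phi$ and $\mathcal B_j$ satisfy the hypothesis of Lemma 6. Let $x\notin\mathcal B_j$, $z:=(x,Y(x))$ and $\tilde u:=(u_j,DY(x)[u_j])$. In the local inner product at $z$, the vector $\tilde u$ is orthogonal to the vertical direction, and $\|\tilde u\|_z^2=D^2g(x)[u_j,u_j]$.

Let $\hat u$ and $\hat e$ be the local unit vectors in these two directions. Since $\gamma\le1$,

$$DG(z+\sigma\hat u+\tau\hat e)[\hat e]-DG(z)[\hat e]=\tau+R(\sigma,\tau),\qquad|R|\le\sum_{k\ge2}(|\sigma|+|\tau|)^k,$$

also for small complex $\sigma,\tau$. For $|\sigma|\le|\tau|=\frac1{10}$ we have $|R|\le\frac1{20}$. By Rouché's theorem there is a unique zero $\tau(\sigma)$ with $|\tau|<\frac1{10}$, and it is holomorphic in $\sigma$.

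For real $\sigma=s\|\tilde u\|_z$, this zero describes the point $(x+su_j,Y(x+su_j))$. Moreover, $\rho\|\tilde u\|_z\le\frac1{10}$, and $\hat u,\hat e$ have Euclidean length at most $30$. The first claim follows.

We claim next that

$$\sum_j\mu_\varepsilon(\mathcal B_j)\le2n.\tag{8}$$

Taking $z'=(x+u,18)$ with $|u|=1$ in (6) shows that $|\nabla g|\le20\lambda$ for $|x|\le3$. Partial minimization preserves self-concordance. So if $|x|\le\frac52$, $|u|=1$ and $a^2=D^2g(x)[u,u]$, then

$$40\lambda\ge\int_0^{1/2}D^2g(x+su)[u,u]\,ds\ge\int_0^{1/2}\frac{a^2\,ds}{(1+sa)^2}=\frac{a^2}{2+a}.$$

Thus $a\le C\lambda$. By self-concordance again, $T:=\operatorname{tr}D^2g$ satisfies $|\nabla T|\le C\lambda T$ for $|x|\le\frac52$.

Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $|x|\le2$ and to $0$ on $|x|\ge\frac52$, with $|\nabla\chi|\le C$. For $k:=\lceil\ell^2\rceil$, integration by parts and (ii) give

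$$\int(\chi T)^kw_\varepsilon=-\int\nabla g\cdot\nabla(\chi^kT^{k-1}w_\varepsilon)\le C\lambda(n+k\lambda)\int(\chi T)^{k-1}w_\varepsilon.$$

By Hölder's inequality, $\chi T$ has norm at most $Cn^2$ in $L^k(\mu_\varepsilon)$. Hence $|x|\le2$ and $T\le2Cn^2$ outside a set of measure at most $e^{-n/C}+2^{-k}\le1/N$.

A point satisfying these two bounds lies in fewer than $n$ of the sets $\mathcal B_j$. Otherwise (iv) would give $n\cdot n\ell^2/100\le C\ell T\le C'n^2\ell$. This proves (8).

Now we compare averages. Note that $\partial_\varepsilon w_\varepsilon=\sum_j\cos\vartheta_j\,w^j_\varepsilon$. Apply Lemma 6 to $\Phi$ and to the constant $1$, and use (8) with Hölder's inequality. We obtain

$$\Big|\frac d{d\varepsilon}\int\Phi\,d\mu_\varepsilon\Big|\le CN^{1/4}n^{3/4}.$$

Since $N\ge n^7$, the averages of $\Phi$ under $\mu_0$ and $\mu_{\varepsilon_0}$ differ by at most $Cn^{-1/2}$. By (7), the averages of $h$ then differ by at most $3\ell^{-4r-16}$.

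On the other hand,

$$\cos\vartheta_j\,w_\varepsilon=\big(\tfrac12\varepsilon+\cos\vartheta_j+\tfrac12\varepsilon\cos2\vartheta_j\big)w^j_\varepsilon.$$

Lemma 6 for the constant $1$ gives

$$\int\cos\vartheta_j\,d\mu_{\varepsilon_0}\ge\tfrac14\varepsilon_0-C2^{-\ell^2},\qquad\Big|\int\cos\vartheta_j\,d\mu_0\Big|\le C2^{-\ell^2}.$$

Summing over $j$, the averages of $h$ differ by at least $\frac15\ell^{-4r-15}$. This contradiction proves (b).

Finally, by [13, Proposition 5.1.4], a $\nu$-self-concordant barrier for $E$ yields a homogeneous one for the cone over $E$, with parameter $O(\nu)$. Restricting a barrier to an affine section increases neither $\beta$ nor $\gamma$. So the last assertion of Theorem 4 follows from (a), (b) and Theorem 3. $\square$

## Appendix A

**Proof of Lemma 5.** Choose all the $u_j$ and $\varphi_j$ independently and uniformly. The concentration inequalities used below can be found in [17].

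An $n\times n$ matrix of independent signs has norm at most $C(\sqrt n+s)$ with probability at least $1-2e^{-s^2}$. Taking $s^2=2n\ln N$ and summing over the at most $N^n$ sets $S$ gives (iv) with high probability. By Hoeffding's inequality, we also have $|u_i^Tu_j|\le C\sqrt{\ell/n}$ for all $i\ne j$ with high probability.

Fix $x$, $\varepsilon$, a unit vector $v$ and $0\le k\le r$. Let $f$ be a bounded periodic function of mean zero. The variables $(u_j^Tv)^kf(\vartheta_j(x))$ are independent, centered and bounded. By Khintchine's inequality their variance is at most $Cn^{-k}\|f\|_\infty^2$. Since $Nn^{1-k}\ge n^5$, Bernstein's inequality gives

$$\Big|\sum_j(u_j^Tv)^kf(\vartheta_j(x))\Big|\le C\ell\sqrt{Nn^{1-k}}\,\|f\|_\infty,$$

except with probability $2e^{-n\ell^2}$.

With $f=\cos^{(k)}$, this yields $|D^kh(x)[v^k]|\le C\ell^{-3}$. With $k=1$ and $f=(\ln(1+\varepsilon\cos))'$, it bounds the $v$-component of the vector in (ii) by $C\varepsilon_0\omega\ell\sqrt N=Cn\ell^{-6}$.

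For (iii), condition on vectors $u_i$ satisfying the inner product bound, and fix also $j$ and a complex $s$ with $|s|\le n^{-1/2}$. For $i\ne j$ we have $|\operatorname{Im}\vartheta_i(x+su_j)|\le1$. So the terms

$$\partial_s^2\ln\big(1+\varepsilon\cos\vartheta_i(x+su_j)\big)$$

are holomorphic and have modulus at most $C\varepsilon_0\ell^9$. They are independent, and each has mean zero in $\varphi_i$, being a derivative of a periodic function. By Hoeffding's inequality their sum has modulus at most $C\varepsilon_0\ell^{10}\sqrt{Nn}=Cn/\ell$, except with probability $4e^{-n\ell^2}$. The Gaussian factor contributes $-n$.

All these sums have period $2\pi\ell^{-4}$ in each coordinate of $x$, and have Lipschitz constants $n^{O(1)}$ in $(x,v,s,\varepsilon)$. A union bound over a net of $e^{O(n\ell)}$ points therefore makes the estimates uniform. $\square$

## Appendix B

**Proof of Lemma 6.** We drop the subscript $\varepsilon$, and let $a(x)$ be the derivative of $\ln w^j$ in the direction $u_j$. By Lemma 5(iii),

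$$|\ln w^j(x+su_j)-\ln w^j(x)-sa(x)|\le n|s|^2\qquad(|s|\le n^{-1/2}).$$

Taking $s=\pm4\rho$ and integrating shows that $\int e^{4\rho|a|}w^j\le CZ$. For complex $|s|\le\rho$, the same inequality gives

$$|w^j(x+su_j)|\le M(x):=3e^{\rho|a(x)|}w^j(x).$$

Let $d:=\pi/(q\omega)$, $k:=\lceil\ell^2\rceil$ and $\Psi:=\Phi w^j$. Define $\delta\Psi(x):=\Psi(x)-\Psi(x+du_j)$. Translation by $du_j$ reverses the sign of $e^{\mathrm iq\vartheta_j}$, so

$$\int\Psi e^{\mathrm iq\vartheta_j}=2^{-k}\int(\delta^k\Psi)\,e^{\mathrm iq\vartheta_j}.$$

Note that $2kd\le\rho$. Hence $2^{-k}|\delta^k\Psi|\le2M$ everywhere. For $x\notin\mathcal B$, Cauchy's estimate for the $k$th derivative on $[0,kd]$ gives the better bound

$$|\delta^k\Psi(x)|\le d^k\,k!\,(2/\rho)^k\,CM(x)\le CM(x).$$

The integral is therefore at most $C2^{-k}\int M+2\int_{\mathcal B}M$ in modulus. Hölder's inequality gives $\int M\le CZ$ and $\int_{\mathcal B}M\le CZ\mu(\mathcal B)^{3/4}$. $\square$
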